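# Optimality of Training Size beyond One Half: the Golden Section and the Two-Thirds Bound in Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afendras and Markatou found that, for a broad class of losses, the variance of random cross validation (CV) is smallest when half of the sample is used for training. We determine how far the optimum can move when the first-order variance vanishes, as it does in the comparison of two empirical risk minimizers with the same population solution. We fix the data distribution and the number $J$ of splits, impose Donsker, moment and tangent cone conditions, and require that the two models differ to first order. The optimal training fraction then converges to a limit smaller than $2/3$. Every value in $(1/2,2/3)$ occurs, and the sharp bound on the factor gained over the half split is $32/27$. For smooth models with linear tangent spaces the limit is the golden section $0.618\ldots$, whatever the distribution, the loss and $J$. The limiting correlation of two half splits is at most $1/8$, instead of $1/2$. We also solve a finite sample version of the problem, in which Gaussian least squares over an arbitrary convex set containing the mean is compared with the true mean. For one split and $n$ divisible by 6, the possible optimal training sizes are exactly the integers in $[n/2,\,(9+\sqrt{33})n/18)$, and the worst-case variance ratio of the half split is exactly $2-8/n^2$.

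## 1 Introduction

Cross validation is used both to estimate the generalization error of a learning rule and to decide whether one rule is better than another. In either case a sample of size $n$ must be divided into a training set of size $n_1$ and a test set of size $n_2=n-n_1$. Common practice assigns between two thirds and nine tenths of the data to training (see Dobbin and Simon, 2011, on rules of this kind).

Afendras and Markatou (2015) proposed to choose $n_1\ge n/2$ by minimizing the variance of the average test set error. For the sample mean under Efron's $q$-class of losses, and for linear regression, they obtained $n_1=n/2$ regardless of the data distribution. At this split they found the correlation $\rho$ of two test set errors to be approximately $1/2$, so that nine splits give a resampling effectiveness of 90%.

These conclusions rest on a leading term $\beta/n_2$, where $\beta$ is the variance of the loss at the population solution. One of the motivations of that paper, however, is to test whether two rules have equal generalization errors. If the two rules estimate the same population solution, as nested models do under the null hypothesis, then $\beta=0$ for the difference of their losses. The optimal split is then decided by terms of order $n^{-2}$, and these depend on the geometry of the two models.

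In this paper we find the exact range of the optimum in that situation. The assumptions, stated in Section 2, cover smooth, inequality constrained and singular models with distinct tangent cones. The distribution and $J$ are fixed while $n\to\infty$. We obtain the following.

1. The optimal ratio $n_1:n_2$ is asymptotically smaller than $2:1$. For a single split it is also strictly larger than $1:1$, so the half split is not optimal (Theorem 2).
2. Every ratio between these two occurs. The variance of the half split exceeds the minimum by a factor smaller than $32/27$, and this constant cannot be reduced (Theorems 2 and 3).
3. If both tangent cones are linear spaces, the optimal ratio is the golden ratio $\varphi=(1+\sqrt5)/2$ for every $J$ (Corollary 2). It also arises within the original setting: every twice continuously differentiable generator with $q''<0$ admits distributions for which the sample mean has $n_1^{\rm opt}/n\to1/\varphi$ (Example 1).
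4. A resampling effectiveness of 90% at the half split requires at least 63 splits, and no fixed number suffices for all models (Corollary 1 and Theorem 3).

The bound $2/3$ is not uniform over models at a fixed sample size. For Gaussian least squares over convex sets, compared with the true mean on a single split, we show that the sharp uniform bound is $0.819\ldots$ (Theorem 4).

Section 2 reviews related work and sets the notation. Section 3 gives the limiting variance and its consequences for the resampling size. Section 4 treats the training size, and Section 5 contains a discussion and recommendations. The longer proofs are in the Appendix.

## 2 Relevant work and notation

Burman (1989) and Nadeau and Bengio (2003) analyzed the variance of random CV. More recently, O'Connell and Speiser (2026) gave an exact Hoeffding series for the variance and used it to compare resampling designs. Worst-case bounds for $k$-fold CV appear in Nachum et al. (2025) and in arXiv:2612.41595. Dubbs (2021) optimized the split in Gaussian linear regression under a mean squared error criterion. The distinction between comparisons with $\beta>0$ and with $\beta=0$ goes back to Vuong (1989).

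Two papers are closest to ours. Arlot and Lerasle (2016) computed exact variances of differences of CV criteria for projection density estimators. Strieder and Drton (2022) derived the limit law of the split likelihood ratio statistic, computed its variance for linear hypotheses, and chose the split to increase power. In these linear problems the limit is a quadratic form, and variance formulas of the type used in Corollary 2 are known. The golden ratio follows from such a formula by a short calculation, although we have not seen it stated. Our main contribution is the sharp range of the optimum over nonlinear models, given in Theorems 2–4.

We borrow several tools. Tangent cone asymptotics are due to Chernoff (1954) and Geyer (1994), and normalized excess losses are used as in Liu and Shao (2003). McCoy and Tropp (2014) and Goldstein et al. (2017) studied the fluctuations of Gaussian projections onto convex cones. Our use of the Poincaré inequality, and of narrow circular cones as extreme cases, comes from that literature.

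We now set the notation. Let $Z_1,\dots,Z_n$ be independent with distribution $P$, and write $Pf=\mathbb Ef(Z_1)$. For $\nu=1,2$, let $\mathcal L_\nu$ be a class of loss functions $z\mapsto\ell(z)$. Given a training index set $S$, let $\hat\ell_{\nu,S}$ minimize $\sum_{i\in S}\ell(Z_i)$ over $\mathcal L_\nu$. We assume that minimizers exist and are chosen measurably and symmetrically in the data, and that the suprema below are measurable.

Let $S_1,\dots,S_J$ be independent, uniformly distributed index sets of size $n_1$, independent of the data. The difference of the average test set errors and the random CV estimator are

$$
\hat\mu_j=\frac1{n_2}\sum_{i\notin S_j}\{\hat\ell_{1,S_j}(Z_i)-\hat\ell_{2,S_j}(Z_i)\},\qquad
\hat\mu_{{\rm CV},J}=\frac1J\sum_{j=1}^J\hat\mu_j .
$$

Put $\mathsf V=\operatorname{Var}(\hat\mu_1)$ and $\mathsf C=\operatorname{Cov}(\hat\mu_1,\hat\mu_2)$. The $\hat\mu_j$ are independent and identically distributed given the data, so $0\le\mathsf C\le\mathsf V$ and

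$$
\operatorname{Var}(\hat\mu_{{\rm CV},J})=\frac{\mathsf V}{J}+\Big(1-\frac1J\Big)\mathsf C. \tag{1}
$$

Let $n_1^{\rm opt}(J)$ be any minimizer of (1) over $n/2\le n_1\le n-1$. The case $J=1$ is the criterion of Afendras and Markatou.

Suppose that the two classes share a population solution. That is, there is $\ell^*\in\mathcal L_1\cap\mathcal L_2$ such that $0<P(\ell-\ell^*)<\infty$ for every other member $\ell$ of either class. Let $\mathcal F_\nu=\{\ell-\ell^*:\ell\in\mathcal L_\nu\}$. Write each nonzero $f\in\mathcal F_\nu$ as

$$
f=r_f^2-2r_fs_f,\qquad r_f=\sqrt{Pf},\qquad Ps_f=0, \tag{2}
$$

and set $r_0=0$, $s_0=0$. Let $\Sigma_\nu$ be the set of $L^2(P)$ limits of sequences $s_{f_k}$ with $0\ne f_k\in\mathcal F_\nu$ and $r_{f_k}\to0$. It is the set of directions in which the model can leave $\ell^*$.

**(A1)** The class $\mathcal S=\{s_f:f\in\mathcal F_1\cup\mathcal F_2\}$ is $P$-Donsker and has an envelope with a finite moment of order $4+\epsilon$, for some $\epsilon>0$.

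**(A2)** For every $s\in\Sigma_\nu$ and every positive sequence $\varepsilon_k\to0$, there are $f_k\in\mathcal F_\nu$ with $r_{f_k}/\varepsilon_k\to1$ and $s_{f_k}\to s$ in $L^2(P)$.

Under (A1) the closure $\bar{\mathcal S}$ is compact in $L^2(P)$, and $\Sigma_\nu$ is a closed subset of it. Let $W$ be the centered Gaussian process with covariance $\mathbb EW(g)W(h)=P(gh)$ on the closed linear span of $\mathcal S$, in a version that is continuous on $\bar{\mathcal S}$. Define

$$
M_\nu=\max_{s\in\Sigma_\nu\cup\{0\}}W(s),\qquad \Lambda=M_1^2-M_2^2 .
$$

**(A3)** The random variable $\Lambda$ is not almost surely constant.

Condition (A2) says that each model has a tangent cone, and (A3) says that the two models differ to first order. The following proposition gives familiar sufficient conditions.

**Proposition 1.** *Let $\mathcal L_\nu=\{\ell(\theta,\cdot):\theta\in\Theta_\nu\}$, where $\Theta_1,\Theta_2\subset\mathbb R^p$ are compact. Suppose that $\theta_0\in\Theta_1\cap\Theta_2$ is the unique minimizer of the risk over $\Theta_1\cup\Theta_2$, and that:*

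*(i) $\ell$ is twice continuously differentiable in $\theta$ on an open convex set $O\supset\Theta_1\cup\Theta_2$, and both $|\nabla\ell(\theta_0,Z)|$ and $\sup_{\theta\in O}\|\nabla^2\ell(\theta,Z)\|$ have finite moments of order $4+\epsilon$;*

*(ii) $\nabla\ell(\theta_0,Z)$ has mean zero and nonsingular covariance, and $H=\frac12\mathbb E\nabla^2\ell(\theta_0,Z)$ is positive definite;*

*(iii) as $\lambda\to\infty$, the sets $\lambda(\Theta_\nu-\theta_0)$ converge in the Painlevé–Kuratowski sense to closed cones $K_\nu$, with $K_1\ne K_2$.*

*Then (A1)–(A3) hold, and $\Lambda=d_H^2(\zeta,K_2)-d_H^2(\zeta,K_1)$. Here $\zeta$ is a nondegenerate centered normal vector and $d_H$ is the distance in the norm $(h^THh)^{1/2}$.*

*Proof.* See Appendix A. □

The limits in (iii) exist for convex sets, for smooth manifolds, and for all semialgebraic sets (Drton, 2009). Thus order restrictions, subset selection and rank constraints are allowed. The statistical model need not be correctly specified.

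## 3 The resampling size $J$

Let $\Lambda=\sum_{k\ge0}\Lambda_k$ be the Wiener chaos expansion of $\Lambda$. In finite dimension this is the expansion in Hermite polynomials, grouped by degree. Put

$$
v_k=\mathbb E\Lambda_k^2,\qquad a=\sum_{k\ge1}v_k=\operatorname{Var}\Lambda,\qquad b=\sum_{k\ge1}kv_k .
$$

Let $D$ denote the Malliavin derivative, which in finite dimension is the gradient in standard normal coordinates. Recall that $\mathbb E\|D\Lambda\|^2=b$ whenever $\Lambda$ is in the $L^2$ domain of $D$ (Nualart, 2006, Proposition 1.2.2).

**Lemma 1.** *Assume (A1) and (A3). Almost surely, $M_\nu$ is attained at a unique point $s_\nu^*$. Moreover, $D\Lambda=2M_1s_1^*-2M_2s_2^*$ and $0<a<b<\infty$.*

*Proof.* See Appendix A. □

The inequality $a\le b$ is the Gaussian Poincaré inequality. The next theorem shows that its two sides are the contributions of the training set and of the test set to the variance.

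**Theorem 1.** *Assume (A1)–(A3), and let $n_1/n\to t\in[1/2,1)$. Then $n^2\mathsf V\to V(t)$ and $n^2\mathsf C\to C(t)$, where*

$$
V(t)=\frac a{t^2}+\frac b{t(1-t)},\qquad C(t)=\sum_{k\ge2}(k-1)^2t^{k-2}v_k. \tag{3}
$$

*If $n_1/n\to1$, then $n^2\mathsf V\to\infty$.*

*Proof.* See Appendix A. □

Afendras and Markatou define the resampling effectiveness as $\mathsf C/\operatorname{Var}(\hat\mu_{{\rm CV},J})$. By (1) and (3), its limit is at least $\pi\in(0,1)$ exactly when

$$
J\ge\frac{\pi}{1-\pi}\cdot\frac{1-\rho(t)}{\rho(t)},\qquad \rho(t)=\frac{C(t)}{V(t)}. \tag{4}
$$

For $\rho=1/2$ this reads $J\ge\pi/(1-\pi)$. In the present setting the threshold is at least seven times larger.

**Corollary 1.** *Under (A1)–(A3), $\rho(1/2)\le1/8$. Hence a limiting resampling effectiveness $\pi$ at the half split requires $J\ge7\pi/(1-\pi)$.*

*Proof.* We have $V(1/2)=4\sum_{k\ge1}(k+1)v_k$ and $C(1/2)=4\sum_{k\ge1}(k-1)^22^{-k}v_k$. It is enough to show that $8(k-1)^2\le(k+1)2^k$. For $k\le4$ this is checked directly. For $k\ge5$ it follows from $8(k-1)\le2^k$. □

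## 4 Optimal choice of training set size

### 4.1 The two-thirds bound

Write $U_J(t)=V(t)/J+(1-1/J)C(t)$ for the limit of $n^2\operatorname{Var}(\hat\mu_{{\rm CV},J})$.

**Theorem 2.** *Assume (A1)–(A3) and fix $J\ge1$.*

*(a) The function $U_J$ has a unique minimizer $t_J$ on $[1/2,1)$, and $n_1^{\rm opt}(J)/n\to t_J$.*

*(b) With $c=a/b\in(0,1)$,*

$$
\frac{t_1}{1-t_1}=\frac{1+\sqrt{1+8c}}2. \tag{5}
$$

*In particular $1/2<t_1<2/3$. For $J\ge2$ we have $t_J\le t_1$, with equality if and only if $v_k=0$ for all $k\ge3$.*

*(c) The ratio of (1) at $n_1=\lceil n/2\rceil$ to its minimum converges to $U_J(1/2)/U_J(t_J)$, which is smaller than $32/27$.*

*Proof.* (a) The function $V$ is strictly convex and tends to infinity as $t\to1$. The function $C$ is a power series with nonnegative coefficients, convergent for $t<1$, so it is convex and nondecreasing. Thus $t_J$ exists and is unique.

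Consider a subsequence along which $n_1^{\rm opt}(J)/n\to t$. Comparison with $n_1=\lceil t_Jn\rceil$ shows that the limit superior of $n^2$ times the minimum variance is at most $U_J(t_J)$. Since (1) is at least $\mathsf V/J$, the last statement of Theorem 1 excludes $t=1$. Theorem 1 then gives $U_J(t)\le U_J(t_J)$, so $t=t_J$.

(b) With $x=t/(1-t)$, differentiation gives

$$
V'(t)=\frac b{t^3}\{x(x-1)-2c\}.
$$

This proves (5). By Lemma 1, $0<c<1$, so the right side of (5) lies strictly between 1 and 2. For $J\ge2$ we have $U_J'(t_1)=(1-1/J)C'(t_1)\ge0$, with equality exactly when $v_k=0$ for all $k\ge3$. The claim follows from convexity and $t_1>1/2$.

(c) The convergence follows from (a) and Theorem 1. For the bound, write

$$
V(t)=\frac a{t^2(1-t)}+\frac{b-a}{t(1-t)}\ \ge\ \frac{27}4a+4(b-a). \tag{6}
$$

Since $V(1/2)=8a+4(b-a)$ and $b>a$, we obtain $V(1/2)<\frac{32}{27}V(t_J)$. Also $C(1/2)\le C(t_J)$, and the result follows. □

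Part (b) also identifies when minimizing $\mathsf V$ is asymptotically equivalent to minimizing (1) for every $J$. This happens exactly when $\Lambda$ is a polynomial of degree two in $W$.

**Remark 1.** The rule of Afendras and Markatou is recovered when the population solutions differ. Suppose that each class satisfies (A1) around its own solution $\ell_\nu^*$, and that $\beta=\operatorname{Var}(\ell_1^*-\ell_2^*)\in(0,\infty)$. The choice $\mathcal L_2=\{0\}$ gives their estimator for a single rule. By (9) and (10) below, $\hat\mu_j$ differs from the test set average of $\ell_1^*-\ell_2^*$ by $O((n_1n_2)^{-1/2})$ in $L^2$. Hence (1) equals

$$
\beta\Big\{\frac1{Jn_2}+\frac{1-1/J}n\Big\}\{1+O(n^{-1/2})\}
$$

uniformly in $n_1\ge n/2$, and $n_1^{\rm opt}(J)/n\to1/2$.

### 4.2 The case of smooth models and of the sample mean

**Corollary 2.** *Assume (A1)–(A3), and suppose that $\Lambda$ is a quadratic form in a centered normal vector. This holds in Proposition 1 whenever $K_1$ and $K_2$ are linear spaces. Then, for every $J$,*

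$$
\frac{n_1^{\rm opt}(J)}n\longrightarrow\frac1\varphi=0.618\ldots,\qquad
\max_t\rho(t)=\rho(1/\varphi)=\varphi^{-5}=0.0901\ldots
$$

*Proof.* Here $v_k=0$ for $k\ge1$, $k\neq2$. Thus $c=1/2$, $C(t)=v_2$ and $V(t)=v_2\{t^{-2}+2/(t(1-t))\}$. Formula (5) gives $t_1/(1-t_1)=\varphi$, and Theorem 2(b) gives $t_J=t_1$. Finally, $1-t_1=\varphi^{-2}$, so $V(t_1)/v_2=\varphi^2+2\varphi^3=\varphi^5$. □

In particular, this applies to nested linear or logistic regressions under the null hypothesis, when the conditions of Proposition 1 hold. By (4), such a comparison needs at least 91 splits for a limiting effectiveness of 90%, whatever the training fraction.

**Example 1.** Let $q$ be twice continuously differentiable, with $q''<0$, on an open interval containing $[x_0,x_1]$. Consider the $q$-class loss

$$
\ell(\theta,x)=q(\theta)+q'(\theta)(x-\theta)-q(x),\qquad\theta\in[x_0,x_1],
$$

whose empirical risk minimizer is the sample mean. By the mean value theorem there is $\mu\in(x_0,x_1)$ with $q'(\mu)=\{q(x_1)-q(x_0)\}/(x_1-x_0)$. Let $P$ be the distribution on $\{x_0,x_1\}$ with mean $\mu$.

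The loss $\ell^*=\ell(\mu,\cdot)$ takes the same value at $x_0$ and $x_1$, so $\beta=0$. With $\mathcal L_2=\{\ell^*\}$, our estimator therefore differs by a constant from the ordinary CV estimator of the error of the sample mean. In (2) we have

$$
r_\theta^2=\ell(\theta,\mu),\qquad s_\theta(x)=\frac{q'(\mu)-q'(\theta)}{2r_\theta}\,(x-\mu).
$$

The coefficient of $x-\mu$ is bounded and tends to $\pm\{|q''(\mu)|/2\}^{1/2}$ as $\theta\to\mu\pm$. Since $r_\theta$ is continuous, (A1)–(A3) hold, with $\Lambda$ a positive multiple of a $\chi^2_1$ variable. Hence $n_1^{\rm opt}(J)/n\to1/\varphi$ for every $J$.

For squared error loss, $P$ is the law of a fair coin, with variance $\sigma^2$. In that case, exactly,

$$
\mathsf V=2\sigma^4\Big\{\frac{n_1-1}{n_1^3}+\frac2{n_1n_2}\Big\},
$$

and the minimizer for $n=100$ is $n_1=62$. Thus the condition $\beta>0$, which Afendras and Markatou use in their Section 4.1, is a real restriction on the distribution for each of these losses.

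### 4.3 Sharpness of the bounds

The extreme cases occur already for a normal mean. By a *conic problem* we mean the following: $Z$ is a nondegenerate centered normal vector, $\ell(\theta,z)=|z-\theta|^2$, and $\Theta_1\ne\Theta_2$ are closed cones. Here $r_\theta=|\theta|$ and $s_\theta(z)=\langle z,\theta\rangle/|\theta|$, so (A1) and (A2) are immediate. Furthermore,

$$
\Lambda=|\Pi_1\zeta|^2-|\Pi_2\zeta|^2=\operatorname{dist}^2(\zeta,\Theta_2)-\operatorname{dist}^2(\zeta,\Theta_1),
$$

where $\zeta$ is distributed as $Z$ and $\Pi_\nu$ is a nearest point map onto $\Theta_\nu$. This is a continuous function of $\zeta$ that vanishes at the origin but not everywhere, so (A3) holds.

For instance, let $Z$ be standard normal, $\Theta_1=[0,\infty)^p$ and $\Theta_2=\{0\}$. Then $a=5p/4$ and $b=2p$, so $t_1=0.633$ to three decimals.

**Theorem 3.** *Fix $J\ge1$.*

*(a) There is a sequence of conic problems, with $\Theta_1$ convex and $\Theta_2=\{0\}$, along which*

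$$
t_J\to\frac23,\qquad\frac{U_J(1/2)}{U_J(t_J)}\to\frac{32}{27},\qquad\rho(t)\to0\ \text{ for every }t\in[1/2,1).
$$

*(b) Every $t\in(1/2,2/3)$ is equal to $t_J$ for some conic problem.*

*Proof.* (a) Let $\zeta=(x,y)$ be standard normal in $\mathbb R\times\mathbb R^p$, and let $\Theta_1=\{(x,y):|y|\le x\tan\alpha\}$ with $0<\alpha<\pi/2$. With probability tending to one as $p\to\infty$, the point $\zeta$ lies neither in $\Theta_1$ nor in its polar cone. On that event,

$$
\Pi_1\zeta=(x\cos\alpha+|y|\sin\alpha)\,\Big(\cos\alpha,\ \frac y{|y|}\sin\alpha\Big).
$$

Since $|\Pi_1\zeta|^2/p\le|\zeta|^2/p$ is uniformly integrable, $\mathbb E|\Pi_1\zeta|^2/p\to\sin^2\alpha$. Likewise, the first coordinate of $\mathbb E\Pi_1\zeta/\sqrt p$ tends to $\sin\alpha\cos\alpha$.

Now $\nabla\Lambda=2\Pi_1\zeta$, and Gaussian integration by parts gives $v_1=|\mathbb E\nabla\Lambda|^2$. Hence

$$
\liminf_{p\to\infty}\frac{v_1}b=\liminf_{p\to\infty}\frac{|\mathbb E\Pi_1\zeta|^2}{\mathbb E|\Pi_1\zeta|^2}\ge\cos^2\alpha .
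$$

Letting $\alpha\to0$, with $p$ sufficiently large for each $\alpha$, gives a sequence along which $v_1/b\to1$. Then $a/b\to1$, because $v_1\le a\le b$. Also

$$
\frac{C(t)}b\le\Big(1-\frac{v_1}b\Big)\sup_{k\ge2}kt^{k-2}\longrightarrow0 .
$$

Therefore $JU_J(t)/b\to1/\{t^2(1-t)\}$ uniformly on compact subsets of $[1/2,1)$. The limit has its unique minimum $27/4$ at $2/3$ and equals 8 at $1/2$. Since $t_J\in[1/2,2/3]$, all three claims follow.

(b) We first make $c$ small. Let $\zeta$ be standard normal in $\mathbb R^2$, let $\Theta_1=\mathbb R^2$, and let $\Theta_2$ consist of $N$ equally spaced lines through the origin. Then $\Lambda=|\zeta|^2\sin^2\delta$, where the angle $\delta\le\pi/(2N)$ to the nearest line is independent of $|\zeta|$. Since $|\nabla\Lambda|^2=4\Lambda$ almost everywhere,

$$
b=8\,\mathbb E\sin^2\delta,\qquad a\le8\,\mathbb E\sin^4\delta\le\Big(\frac\pi{2N}\Big)^2b .
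$$

Thus $c\to0$, and $t_J\le t_1\to1/2$ by (5).

Given $t\in(1/2,2/3)$, choose a problem from (a) with $t_J>t$ and a problem from the last paragraph with $t_J<t$. Call their limiting variances $U$ and $\tilde U$, so that $U'(t)<0<\tilde U'(t)$. Form the product problem with observation $(\lambda Z,\tilde Z)$, where $Z$ and $\tilde Z$ are independent, and with cones $\Theta_\nu\times\tilde\Theta_\nu$. Its statistic is $\lambda^2\Lambda+\tilde\Lambda$, so its limiting variance is $\lambda^4U+\tilde U$. For a suitable $\lambda>0$ the derivative of this strictly convex function vanishes at $t$. □

The same two families determine the best fraction to use for one split when $c$ is unknown.

**Corollary 3.** *Under (A1)–(A3), $V(16/27)\le\frac{729}{704}V(t_1)$. No other fixed fraction in $[1/2,1)$ has this guarantee for all conic problems.*

*Proof.* By (6),

$$
\frac{V(t)}{V(t_1)}\le\max\Big\{\frac4{27t^2(1-t)},\ \frac1{4t(1-t)}\Big\}.
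$$

The two entries are approached as $c\to1$ and as $c\to0$, and both limits occur in the proof of Theorem 3. The first entry decreases on $[1/2,2/3]$ and the second increases on $[1/2,1)$. They are equal at $t=16/27$, with common value $729/704$. □

**Remark 2.** Condition (A3) cannot be dropped. Let $Z\sim N(0,1)$, with squared error loss, $\Theta_1=\{0,1\}$ and $\Theta_2=\{0\}$. Then (A1) and (A2) hold, but $\Lambda=0$. With $p_m=\Phi(-\sqrt m/2)$ we have $\mathsf V=p_{n_1}(1-p_{n_1})+4p_{n_1}/n_2$, so (1) lies between $p_{n_1}/(2J)$ and $5p_{n_1}$. Since $e^{x^2/2}\Phi(-x)$ decreases in $x$, we have $p_{n_1}/p_{n-1}\ge e^{(n_2-1)/8}$. The optimal test size is therefore at most $1+8\log(10J)$ for every $n$.

### 4.4 The case of convex least squares in finite samples

Theorem 2 fixes the problem and lets $n$ grow. We now fix $n$ and allow the problem to vary.

Let $Z\sim N(\theta_0,I_p)$ and $\ell(\theta,z)=|z-\theta|^2$. Let $\Theta_1\ne\{\theta_0\}$ be any closed convex set containing $\theta_0$, and let $\Theta_2=\{\theta_0\}$. Thus $\hat\mu_j$ estimates the excess error of constrained least squares. We call this a *convex problem*. Write $\mathsf V(m)$ for the value of $\mathsf V$ at $n_1=m$, and put

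$$
t^*=\frac{9+\sqrt{33}}{18}=0.8191\ldots,
$$

the larger root of $t(1-t)=4/27$.

**Theorem 4.** *Let $J=1$, and let $n$ be divisible by 6.*

*(a) In every convex problem, $n_1^{\rm opt}<t^*n$. Conversely, each integer in $[n/2,t^*n)$ is the unique optimal training size of some convex problem.*

*(b) Over all convex problems, in all dimensions,*

$$
\sup\ \frac{\mathsf V(n/2)}{\min_{n/2\le m<n}\mathsf V(m)}=2-\frac8{n^2}.
$$

*Proof.* We prove the upper bounds here. The examples are constructed in Appendix B.

Take $\theta_0=0$, and let $\Pi$ be the projection onto $\Theta_1$. Let $\bar Z_m$ be the mean of $m$ observations, and put $R_m=\mathbb E|\Pi\bar Z_m|^2>0$. Conditioning on the training set gives

$$
\mathsf V(m)=\operatorname{Var}|\Pi\bar Z_m|^2+\frac{4R_m}{n-m}. \tag{7}
$$

Because $\Pi$ is 1-Lipschitz, the gradient of $|\Pi x|^2$ has norm at most $2|\Pi x|$ almost everywhere. By the Gaussian Poincaré inequality, the first term of (7) is at most $4R_m/m$.

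We next use a known monotonicity property of projections (Calamai and Moré, 1987), whose proof is short. Let $\lambda\ge1$, $y=\Pi x$ and $y'=\Pi(\lambda x)$. Then $\langle x-y,y'-y\rangle\le0$ and $\langle\lambda x-y',y-y'\rangle\le0$. Adding $\lambda$ times the first inequality to the second gives $\langle y'-\lambda y,y'-y\rangle\le0$. By the Cauchy–Schwarz inequality, $(|y'|-\lambda|y|)(|y'|-|y|)\le0$, and so $|y'|\le\lambda|y|$.

It follows that $R_{m_0}\le(m/m_0)R_m$ for $m_0\le m$. With $t_0=m_0/n$ and $t=m/n$, (7) now yields

$$
\frac{\mathsf V(m_0)}{\mathsf V(m)}
\le\frac{R_{m_0}}{R_m}\cdot\frac{n(n-m)}{m_0(n-m_0)}
\le\frac{t(1-t)}{t_0^2(1-t_0)}. \tag{8}
$$

If $m\ge2n/3$ is optimal, then (8) with $t_0=2/3$ gives $t(1-t)\ge4/27$. Hence $t\le t^*$, and the inequality is strict because $t^*$ is irrational. If $m\ge n/2+1$, then (8) with $t_0=1/2$ gives $\mathsf V(n/2)/\mathsf V(m)\le8t(1-t)\le2-8/n^2$. □

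By Remark 2, convexity is needed: without it the optimal test size can remain bounded as $n$ grows.

## 5 Discussion and Recommendations

The half split is asymptotically optimal when the loss at the population solution, or the difference of two such losses, has positive variance. For a shared population solution, under (A1)–(A3), the optimum can move as far as two thirds of the sample and no further. Table 1 shows the effect on the variance of one split.

**Table 1.** Limiting value of $\mathsf V$ relative to its minimum. The last row gives the resampling size (4) for $\pi=0.9$ in the setting of Corollary 2.

| $n_1/n$ | $1/2$ | $1/\varphi$ | $2/3$ | $0.75$ | $0.80$ | $0.90$ |
|---|---|---|---|---|---|---|
| $\beta>0$ (Remark 1) | 1 | 1.309 | 1.500 | 2.000 | 2.500 | 5.000 |
| $c=1/2$ (Corollary 2) | 1.082 | 1 | 1.014 | 1.122 | 1.268 | 2.115 |
| $c\to1$ (Theorem 3) | 1.185 | 1.015 | 1 | 1.053 | 1.157 | 1.829 |
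| $J$ when $c=1/2$ | 99 | 91 | 93 | 103 | 118 | 203 |

For the variance of a comparison under the null hypothesis, we recommend the golden section when both models are smooth. When the geometry is unknown and one split is used, the fraction $16/27$ is asymptotically within 3.6% of the best choice.

The half split is never far from optimal in these asymptotics, since it loses less than 18.6%. The larger practical correction concerns the resampling size. A value of $J$ calibrated to $\rho=1/2$ falls well short when the two rules share their population solution. For example, in Corollary 2 nine half splits have a limiting effectiveness of $9/20$, rather than $9/10$.

Our criterion, like that of Afendras and Markatou, is variance alone. It does not account for the dependence of the estimand on $n_1$, nor for the power of a test. Theorem 4 concerns Gaussian data and one split, and we do not know the corresponding uniform constants for $J\ge2$.

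## Appendix A. Proofs for Sections 2 and 3

**Proof of Proposition 1.** Let $f_\theta=\ell(\theta,\cdot)-\ell(\theta_0,\cdot)$. Taylor's formula and dominated convergence give

$$
r_\theta^2=(\theta-\theta_0)^TH(\theta-\theta_0)+o(|\theta-\theta_0|^2).
$$

By compactness and the uniqueness of $\theta_0$, the ratio $|\theta-\theta_0|/r_\theta$ is bounded on $(\Theta_1\cup\Theta_2)\setminus\{\theta_0\}$. Moreover,

$$
s_\theta=-\frac{(\theta-\theta_0)^T\psi_\theta}{2r_\theta},\qquad
\psi_\theta=\int_0^1(\nabla\ell-P\nabla\ell)\big(\theta_0+u(\theta-\theta_0),\cdot\big)\,du .
$$

Thus $\mathcal S$ is contained in the class $\{w^T\psi_\theta\}$, with $(w,\theta)$ ranging over a bounded set. This class is Lipschitz in $(w,\theta)$, and both its Lipschitz coefficient and its envelope belong to $L^{4+\epsilon}(P)$. It is therefore Donsker (van der Vaart, 1998, Example 19.7), and (A1) holds.

As $\theta\to\theta_0$, we have $\psi_\theta\to\psi=\nabla\ell(\theta_0,\cdot)$ in $L^2(P)$. By (iii),

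$$
\Sigma_\nu=\{-h^T\psi/2:\ h\in K_\nu,\ h^THh=1\}.
$$

Also by (iii), each such $h$ is the limit of $(\theta_k-\theta_0)/\varepsilon_k$ for suitable $\theta_k\in\Theta_\nu$, which gives (A2). With $\zeta=-H^{-1}W(\psi)/2$,

$$
M_\nu^2=\max_{h\in K_\nu}\{2h^TH\zeta-h^THh\}=\zeta^TH\zeta-d_H^2(\zeta,K_\nu).
$$

Hence $\Lambda$ is a continuous function of $\zeta$ that vanishes at the origin. It is nonzero at every point that belongs to exactly one of the cones. Since $\zeta$ has full support, (A3) follows. □

**Proof of Lemma 1.** A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, almost surely has a unique maximizer (Kim and Pollard, 1990, Lemma 2.6). This gives the first statement.

Take finite sets that contain 0 and increase to a dense subset of $\Sigma_\nu\cup\{0\}$. Let $M^{(N)}$ and $s^{(N)}$ be the maximum and the maximizer of $W$ over the $N$th set. The variable $(M^{(N)})^2$ is a continuous, piecewise quadratic function of finitely many normal variables, with derivative $2M^{(N)}s^{(N)}$.

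By continuity, compactness and uniqueness, $M^{(N)}\uparrow M_\nu$ and $s^{(N)}\to s_\nu^*$ almost surely. The supremum of $|W|$ on $\bar{\mathcal S}$ has all moments, so the variables and their derivatives converge in $L^2$. Since $D$ is a closed operator, $D(M_\nu^2)=2M_\nu s_\nu^*$. This proves the formula for $D\Lambda$ and shows that $b<\infty$. By (A3), $a>0$.

Suppose that $a=b$. Then $v_k=0$ for $k\ge2$, so $\Lambda=e+W(h)$ for a constant $e$ and some $h$. If $W'$ is an independent copy of $W$, it follows that almost surely

$$
\Lambda\Big(\frac{W+W'}{\sqrt2}\Big)-e=\frac{\Lambda(W)+\Lambda(W')-2e}{\sqrt2}.
$$

The functional $\Lambda$ is continuous on the space of continuous functions on $\bar{\mathcal S}$. Hence this identity holds for all pairs $(w,w')$ in the support of $(W,W')$. Take $w'=w$ and use $\Lambda(\sqrt2w)=2\Lambda(w)$. We get $2\Lambda(w)-e=\sqrt2\{\Lambda(w)-e\}$, so $\Lambda$ is constant on the support of $W$. This contradicts (A3). □

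**Proof of Theorem 1.**

*Step 1: an exact representation.* Let $\mathbb G$ and $\mathbb G'$ be the empirical processes, indexed by $\mathcal S$, of the training set and of the test set. Let $\hat f_\nu$ be the fitted excess loss, and put $\hat u_\nu=\sqrt{n_1}\,r_{\hat f_\nu}$ and $\hat s_\nu=s_{\hat f_\nu}$.

By (2), the pair $(\hat u_\nu,\hat s_\nu)$ maximizes $2u\,\mathbb G(s)-u^2$ over the pairs $(u,s)=(\sqrt{n_1}r_f,s_f)$ with $f\in\mathcal F_\nu$. Comparison with $f=0$ gives $\hat u_\nu\le2\|\mathbb G\|_{\mathcal S}$. Again by (2),

$$
\frac1{n_2}\sum_{i\notin S_j}\hat f_\nu(Z_i)=\frac{\hat u_\nu^2}{n_1}-\frac{2\hat u_\nu\,\mathbb G'(\hat s_\nu)}{\sqrt{n_1n_2}}. \tag{9}
$$

For a Donsker class, the expected supremum of the empirical process $\mathbb G_m$ of $m$ observations is bounded in $m$. Its $L^r$ norm, $r\ge2$, is at most a constant times the sum of that expectation and the $L^r$ norm of the envelope (van der Vaart and Wellner, 1996, Lemma 2.3.11 and Theorem 2.14.5). Therefore

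$$
\sup_m\mathbb E\|\mathbb G_m\|_{\mathcal S}^{4+\epsilon}<\infty. \tag{10}
$$

By (9) and (10), $n\hat\mu_j$ is bounded in $L^{2+\epsilon/2}$ when $t<1$. Convergence in distribution will therefore imply convergence of variances and covariances.

*Step 2: convergence of the fitted rules.* Suppose that $n_1\to\infty$ and that $\mathbb G\to w$ uniformly on $\mathcal S$. Assume that $w$ is continuous on $\bar{\mathcal S}$ and has a unique maximizer $s^*$ on $\Sigma_\nu\cup\{0\}$, with maximum $M$. We claim that $\hat u_\nu\to M$, and that $\hat s_\nu\to s^*$ if $M>0$.

The limit inferior of the maximized objective is at least $M^2$. For $M=0$ use $f=0$. For $M>0$ use (A2) with $s=s^*$ and $\varepsilon=M/\sqrt{n_1}$.

Let $(u,s)$ be any limit point of the relatively compact sequence $(\hat u_\nu,\hat s_\nu)$. If $u=0$, the objective tends to zero along the subsequence, so $M=0$. If $u>0$, then $s\in\Sigma_\nu$ and

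$$
M^2\le2uw(s)-u^2\le M^2-(u-M)^2 .
$$

This forces $u=M$ and $w(s)=M$, hence $s=s^*$. The claim is proved.

*Step 3: two splits.* Let $t<1$. Two independent splits divide the sample into four blocks. Their relative sizes converge in probability to $t^2$, $t(1-t)$, $t(1-t)$ and $(1-t)^2$. Given the splits, the empirical processes of the blocks are independent, and by (A1) they converge to independent copies $W_1,\dots,W_4$ of $W$. The training and test processes of the two splits therefore converge jointly to

$$
\begin{aligned}
\xi&=\sqrt t\,W_1+\sqrt{1-t}\,W_2,&\qquad \eta&=\sqrt t\,W_3+\sqrt{1-t}\,W_4,\\
\xi'&=\sqrt t\,W_1+\sqrt{1-t}\,W_3,& \eta'&=\sqrt t\,W_2+\sqrt{1-t}\,W_4 .
\end{aligned}
$$

Pass to an almost sure representation (van der Vaart and Wellner, 1996, Theorem 1.10.4). Then (9), Step 2 and Lemma 1 give $(n\hat\mu_1,n\hat\mu_2)\Rightarrow(Y,Y')$, where

$$
Y=\frac{\Lambda(\xi)}t-\frac{\eta(D\Lambda(\xi))}{\sqrt{t(1-t)}} \tag{11}
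$$

and $Y'$ is the same function of $(\xi',\eta')$. Given $\xi$, the variable $\eta(D\Lambda(\xi))$ is centered normal with variance $\|D\Lambda(\xi)\|^2$. Hence $\operatorname{Var}Y=V(t)$.

*Step 4: the covariance.* Put

$$
G=\sqrt t\,\xi+\sqrt{1-t}\,\eta=\sqrt t\,\xi'+\sqrt{1-t}\,\eta'.
$$

The three Gaussian processes $G$, $\sqrt{1-t}\,\xi-\sqrt t\,\eta$ and $\sqrt{1-t}\,\xi'-\sqrt t\,\eta'$ are uncorrelated, and hence independent. Thus $Y$ and $Y'$ are independent and identically distributed given $G$, and $\operatorname{Cov}(Y,Y')=\operatorname{Var}\mathbb E(Y\mid G)$.

Let $\xi_i,\eta_i,G_i$ be coordinates in an orthonormal basis. For real $u$ and $v$,

$$
\mathbb E\big(e^{u\xi_i+v\eta_i-(u^2+v^2)/2}\mid G\big)=e^{zG_i-z^2/2},\qquad z=u\sqrt t+v\sqrt{1-t}.
$$

Comparing coefficients gives, for the Hermite polynomials $h_k$,

$$
\mathbb E\{h_k(\xi_i)\mid G\}=t^{k/2}h_k(G_i),\qquad
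\mathbb E\{\eta_ih_{k-1}(\xi_i)\mid G\}=\sqrt{1-t}\,t^{(k-1)/2}h_k(G_i).
$$

Now take products over coordinates, use $h_k'=kh_{k-1}$, and pass to $L^2$ limits. We obtain

$$
\mathbb E\{\Lambda_k(\xi)\mid G\}=t^{k/2}\Lambda_k(G),\qquad
\mathbb E\{\eta(D\Lambda_k(\xi))\mid G\}=k\sqrt{1-t}\,t^{(k-1)/2}\Lambda_k(G).
$$

Since $b<\infty$, these identities can be summed over $k$ in (11). The result is

$$
\mathbb E(Y\mid G)=\sum_{k\ge0}(1-k)\,t^{k/2-1}\Lambda_k(G),
$$

whose variance is $C(t)$.

*Step 5: the case $n_1/n\to1$.* Conditioning on the training set gives

$$
\mathsf V\ge\frac1{n_1n_2}\,\mathbb E\|2\hat u_1\hat s_1-2\hat u_2\hat s_2\|_{L^2(P)}^2 .
$$

By Step 2, Lemma 1 and Fatou's lemma, the expectation has limit inferior at least $b>0$. Since $n^2/(n_1n_2)\to\infty$, the proof is complete. □

## Appendix B. The examples for Theorem 4

Fix an integer $m_*\in[n/2,t^*n)$ and a real number $\tau\in(m_*-1,m_*)$. For a large integer $N$, put

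$$
p=N^4,\qquad\alpha=\frac1N,\qquad h=\frac N{\sqrt\tau},\qquad\psi(x)=\min\{2\alpha x,\ \alpha(x+h)\}.
$$

Take $\theta_0=0$ and

$$
\Theta_1=\{(x,y)\in\mathbb R\times\mathbb R^p:\ x\ge0,\ |y|\le\psi(x)\}.
$$

This set is closed and convex, since $\psi$ is concave, and it contains the origin. Its profile has a corner at $x=h$. Small training sets will project onto the edge beyond the corner, and large ones onto the corner itself, where the risk does not fluctuate.

**Lemma 2.** *For $n/2\le m<n$, as $N\to\infty$ with $n$ and $\tau$ fixed,*

$$
\frac{\mathsf V(m)}{4N^2}\longrightarrow
\begin{cases}
\dfrac n{m^2(n-m)},&m<\tau,\\[2ex]
\dfrac1{\tau(n-m)},&m>\tau.
\end{cases}
$$

*Proof.* Write $\bar Z_m=(x,y)$, $\xi=\sqrt m\,x$ and $\varrho=|y|$. By rotational symmetry, $|\Pi\bar Z_m|$ is the length of the projection of $(x,\varrho)$ onto the planar set $\{(u,v):u\ge0,\ |v|\le\psi(u)\}$.

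Consider the event

$$
E=\big\{|\xi|\le\sqrt N,\ \ |\sqrt m\,\varrho-N^2|\le\sqrt N\big\}.
$$

By Gaussian concentration, the probability of its complement is exponentially small in $N$. Also $|\Pi\bar Z_m|\le|\bar Z_m|$, whose moments grow only polynomially in $N$. Thus the complement contributes $o(1)$ to every moment considered below. On $E$ we have $\alpha\varrho=N/\sqrt m+O(N^{-1/2})$.

Suppose first that $m<\tau$. On $E$, for large $N$, the point $(x,\varrho)$ lies above the supporting line $v=\alpha(u+h)$. The foot of the perpendicular to this line has

$$
u=\frac{x+\alpha(\varrho-\alpha h)}{1+\alpha^2}=\frac{N+\xi}{\sqrt m}+O(N^{-1/2}),\qquad v=O(1).
$$

For large $N$ we have $u>h$, so the foot belongs to the set and is the projection. Consequently,

$$
\frac1N\Big(|\Pi\bar Z_m|^2-\frac{N^2}m\Big)-\frac{2\xi}m\longrightarrow0\quad\text{in }L^2 .
$$

Hence $R_m\sim N^2/m$ and $\operatorname{Var}|\Pi\bar Z_m|^2\sim4N^2/m^2$. Substitution in (7) gives the first limit.

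Suppose next that $m>\tau$. Note that $m<n<4\tau$. At the corner $w=(h,2\alpha h)$, the two edges have directions $(1,\alpha)$ and $(-1,-2\alpha)$. On $E$, the inner products of $(x,\varrho)-w$ with these directions are

$$
N\Big(\frac1{\sqrt m}-\frac1{\sqrt\tau}\Big)+O(\sqrt N)
\qquad\text{and}\qquad
N\Big(\frac1{\sqrt\tau}-\frac2{\sqrt m}\Big)+O(\sqrt N).
$$

Both are negative for large $N$, so the projection is $w$. Hence $R_m\sim N^2/\tau$ and $\operatorname{Var}|\Pi\bar Z_m|^2\to0$. Substitution in (7) gives the second limit. □

We now complete the proof of Theorem 4. Since $m_*(n-m_*)>4n^2/27$, we can choose $\tau$ so close to $m_*$ that $\tau(n-m_*)>4n^2/27$. The limit in Lemma 2 at $m=m_*$ is then smaller than $27/(4n^2)$. For $m<m_*$ the limit is at least $27/(4n^2)$, and for $m\ge m_*$ it is strictly increasing in $m$. Thus $m_*$ is the unique minimizer of $\mathsf V(m)$ for large $N$, which proves (a).

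For (b), take $m_*=n/2+1$, which is at most $2n/3$. By Lemma 2,

$$
\frac{\mathsf V(n/2)}{\mathsf V(m_*)}\longrightarrow\frac{8\tau(n-m_*)}{n^2}.
$$

As $\tau\uparrow m_*$, the right side tends to $2-8/n^2$. □
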